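# Gallager Bounds for Binary Linear Codes over Parallel Channels with Classical or Quantum Outputs, with an Application to Repeat-Accumulate Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sason and Goldenberg bounded the decoding error probability of a binary linear code in terms of its distance spectrum, when the code bits are assigned at random to parallel memoryless symmetric channels. Their generalized Duman–Salehi (DS2) bound requires classical channel outputs. This paper removes that requirement. Each symmetric channel may be classical, or may have a finite-dimensional quantum output with mixed, non-commuting states. When all the channels are classical, the new bound is never larger than theirs. In general it refers to the optimal collective measurement and has a prefactor polynomial in the block length. Its tilting may be chosen separately for each Hamming weight, and for a binomial spectrum it attains the random coding exponent. Under conditions on the codewords of very low and very high weight, it gives inner bounds on attainable channel regions. As an application, repeat-accumulate codes with $q$ repetitions are shown to be reliable, for large $q$, whenever the Holevo capacity exceeds their rate by a factor $1+O((\ln q)^{-1/2})$, uniformly over all such channels. On pure-state channels, the certified rates exceed the cutoff rate by an unbounded factor.

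*Index Terms:* Classical-quantum channels, distance spectrum, Gallager bounds, Holevo capacity, linear codes, parallel channels, repeat-accumulate codes.

# 1 Introduction

We study binary linear codes whose bits are spread over several independent channels of different quality. This model describes fading, puncturing and multi-carrier transmission. In a weak optical link the outputs are non-orthogonal quantum states, and a receiver which measures them one at a time can lose most of the capacity. It is therefore natural to ask what the distance spectrum of a code guarantees when the whole block is measured jointly.

For classical channels, the theory of such guarantees is surveyed in [20]. Liu, Spasojević and Soljanin [15] introduced a random mapper of bits to channels and adapted the 1961 Gallager bound [9] to it. Sason and Goldenberg [19] generalized the DS2 bound to this model, optimized its tilting measures weight by weight, and deduced attainable channel regions. Other bounds based on the spectrum include the typical-pairs criterion [1] and the recent extension of Poltyrev's bound in [16]. All of these concern classical outputs.

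For quantum outputs, Holevo [12] proved a union bound, which is useless above the cutoff rate. The random coding exponent conjectured by Burnashev and Holevo [4] was established by Renes [18] and by Li and Yang [14]. Cheng and Liu [5] obtained it with a constant prefactor. These theorems concern random ensembles. Results for structured codes include polar coding [23], message-passing decoding [3], and a criterion based on the minimum distance [2]. For pure states, the duality of [17] turns decoding into code smoothing, for which Debris-Alazard, Ducas, Resch and Tillich [7] gave a truncated bound in terms of the spectrum. We know of no counterpart of the DS2 bound for mixed, non-commuting states.

The classical derivation splits the error event according to the weight of the competing codeword, and tilts each part separately. With quantum outputs there is no such event to split, because one measurement has to serve all weights at once. We instead construct a single positive operator which is close to the square root of the received state and has small overlaps with its translates by codewords of every weight. Holevo's union bound is then applied to this operator. The construction combines three known ideas: Gallager's good region [9], the two families of projectors in the Holevo–Schumacher–Westmoreland proof [11, 21], and pinching over polynomially many types [10].

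The results are as follows.

- Theorem 1 is a DS2 bound for parallel symmetric channels with classical or finite-dimensional quantum outputs. It implies the bound of [19, Theorem 1] for every choice of parameters, with no loss in the prefactor. For purely classical channels we claim only this containment.
- Theorem 2 gives the corresponding inner bounds on attainable channel regions.
- Theorem 3 shows that low-rate repeat-accumulate codes approach the Holevo capacity uniformly over these channels. Jin and McEliece [13] proved that they approach capacity on the classical Gaussian channel.

Section 2 contains the model and preliminary material. Section 3 derives the bound, and Section 4 treats special cases. Attainable regions are considered in Section 5 and repeat-accumulate codes in Section 6. Section 7 summarizes the paper, and three appendices contain deferred proofs.

# 2 Preliminaries

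## 2.1 System Model

Let $\mathcal C$ be a binary linear code of length $n$ and dimension $k$. Rates are measured in nats, so $R=(k/n)\ln 2$. Independently of the other bits and of the code, bit $i$ is assigned to channel $j_i\in\{1,\dots,J\}$, where $\Pr(j_i=j)=\alpha_j$. The receiver knows the assignment. Each channel is memoryless and is of one of two kinds.

- A *quantum channel* maps the bit $x$ to a density matrix $\sigma_{x,j}$ on $\mathbb C^{d_j}$. It is symmetric: $\sigma_{1,j}=U_j\sigma_{0,j}U_j$ for a unitary $U_j$ with $U_j^2=I$.
- A *classical channel* has a discrete or continuous output, with $p(y|1;j)=p(-y|0;j)$.

We use one notation for both. For a classical channel, an operator is a function of $y$, the trace is the sum or integral over $y$, and $\sigma_{x,j}=p(\cdot|x;j)$. The expression $U_jXU_j$ then denotes the function $X(-y)$. When both kinds are present, an operator on the $n$ outputs is a matrix-valued function of the classical outputs $\underline y$, and the trace includes integration over $\underline y$. We write $\|X\|_2^2=\operatorname{Tr}X^*X$.

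For a fixed assignment and a binary word $c$, set

$$\sigma_c=\bigotimes_{i=1}^n\sigma_{c_i,j_i},\qquad S=\sigma_{\underline 0}^{1/2},\qquad X^c=U_cXU_c,\quad\text{where } U_c=\bigotimes_{i=1}^nU_{j_i}^{c_i}.$$

A decoder is a family of operators $\Lambda_c\ge0$, $c\in\mathcal C$, with $\sum_c\Lambda_c\le I$. Its error probability given $c$ is $\operatorname{Tr}\sigma_c(I-\Lambda_c)$. We denote by $P_{\rm e}$ the smallest error probability for equiprobable codewords, averaged over the assignment and, for an ensemble, over the code. For classical channels this is the maximum-likelihood (ML) error probability.

## 2.2 Capacity Limit and Cutoff Rate

Let $\bar\sigma_j=\frac12(\sigma_{0,j}+\sigma_{1,j})$ and $\Delta_j=\frac12(\sigma_{0,j}-\sigma_{1,j})$. Each output space is restricted to the support of $\bar\sigma_j$. Define

$$C=\sum_j\alpha_j\operatorname{Tr}\sigma_{0,j}(\ln\sigma_{0,j}-\ln\bar\sigma_j),\qquad \gamma=\sum_j\alpha_j\operatorname{Tr}\sigma_{0,j}^{1/2}\sigma_{1,j}^{1/2},$$

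$$\chi=\sum_j\alpha_j\big\|\bar\sigma_j^{-1/4}\Delta_j\bar\sigma_j^{-1/4}\big\|_2^2 .$$

Here $C$ is the capacity [11, 21] and $\gamma$ is the Bhattacharyya constant. Note that $\gamma<1$ if and only if $C>0$. The following relations are proved in Appendix A.

**Lemma 1.** One has $\chi^2\le1-\gamma^2$. If $0<C\le e^{-2}$, then $\chi^2\le 32\,C/\ln(1/C)$.

Let $A_h$ be the (average) number of codewords of weight $h$. Holevo's union bound [12] reads $P_{\rm e}\le\sum_{h\ge1}A_h\gamma^h$. The MacWilliams identity gives $\sum_{h\ge0}A_h\gamma^h\ge e^{n(R-R_0)}$, where

$$R_0=-\ln\frac{1+\gamma}{2}$$

is the cutoff rate. Hence the union bound certifies no rate above $R_0$, whatever the linear code.

## 2.3 Distance Properties of Ensembles

For a sequence of codes or ensembles, define

$$r(\delta)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \max_{h:\,|h/n-\delta|\le\varepsilon}\frac{\ln A_h}{n}. \tag{1}$$

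This is the usual growth rate of the spectrum when the normalized exponents converge uniformly to a continuous limit. The binary entropy function in nats is denoted by $H$.

The non-systematic repeat-accumulate ensemble NSRA$(q)$ repeats each of $N$ information bits $q$ times, applies a uniformly random permutation, and accumulates the result. Thus $n=qN$ and $R=(\ln2)/q$. By [8], for $h\ge1$,

$$A_h=\sum_{w=1}^N\binom Nw\binom{n-h}{\lfloor qw/2\rfloor}\binom{h-1}{\lceil qw/2\rceil-1}\Big/\binom n{qw}. \tag{2}$$

Estimates of the following kind are standard for this ensemble. Appendix B gives a proof.

**Lemma 2.** Let $q\ge4$ and $u=|1-2\delta|$. The ensemble NSRA$(q)$ satisfies

$$r(\delta)\le\frac1q\ln\big(1+(1-u^2)^{q/2}\big). \tag{3}$$

For every $0<z<1$ there is $\delta_0>0$ such that

$$\sum_{1\le h\le\delta_0n}A_hz^h\to0,\qquad \sum_{0\le h\le\delta_0n}A_{n-h}z^h=O(n^{3/2}).$$

## 2.4 The DS2 Bound for Classical Parallel Channels

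Suppose that all the channels are classical, and abbreviate $p_x=p(y|x;j)$. For a set $\mathcal W$ of weights, parameters $0<\rho\le1$ and $\lambda\ge0$, and a positive function $g=g(y;j)$, consider

$$\Big(\sum_{j,y}\alpha_j\,g\,p_0\Big)^{n(1-\rho)}\Bigg\{\sum_{h\in\mathcal W}A_h\Big(\sum_{j,y}\alpha_j\,g^{1-\frac1\rho}p_0^{1-\lambda}p_1^\lambda\Big)^h\Big(\sum_{j,y}\alpha_j\,g^{1-\frac1\rho}p_0\Big)^{n-h}\Bigg\}^\rho. \tag{4}$$

The bounds in [19, Theorem 1] correspond to $g=\psi/p_0$, where each $\psi(\cdot;j)$ is a probability measure. They use either one set $\mathcal W$ for the whole code, or a sum over single weights with separately optimized parameters. The 1961 Gallager bound for parallel channels also has the form (4), multiplied by a factor between 1 and 2 [19, Eqs. (59), (67)].

# 3 The DS2 Bound for Parallel Channels with Quantum Outputs

## 3.1 Tilting Operators

For each quantum channel, fix

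- an orthonormal eigenbasis of $\sigma_{0,j}$, and
- *reference projectors* $\Pi_{b,j}$, which are mutually orthogonal, sum to $I$, and commute with $U_j$.

The reference projectors need not commute with $\sigma_{0,j}$. Both choices are common to all Hamming weights.

A *tilting* consists of a number $0<\rho\le1$ and two positive definite operators $\Gamma_j,F_j$ for each channel. The operator $\Gamma_j$ is diagonal in the fixed eigenbasis, and $F_j$ is a linear combination of the reference projectors. For a classical channel, $\Gamma_j$ and $F_j$ are positive functions and $F_j$ is even.

For a vector of phases $\phi=(\phi_{b,j})$, let $V_j=\sum_be^{\mathrm i\phi_{b,j}}\Pi_{b,j}$. For a classical channel let $V_j=1$. Put

$$\Xi_{0,j}=\sigma_{0,j}^{1/2}\,\Gamma_j^{-\frac{1-\rho}2},\qquad \Xi_{1,j}=U_j\Xi_{0,j}U_j,\qquad M_j=F_j^{-\frac{1-\rho}2}V_j .$$

The bound is expressed through the non-negative single-letter quantities

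$$G=\sum_j\alpha_j\operatorname{Tr}\big[\sigma_{0,j}\Gamma_j^\rho F_j^\rho\big],\qquad Z_x(\phi)=\sum_j\alpha_j\operatorname{Tr}\big[\Xi_{0,j}M_j\Xi_{x,j}M_j^*\big],\quad x=0,1. \tag{5}$$

Only tiltings for which these are finite are considered. We write $\mathbf E_\phi$ for the average over independent uniform phases, and $\mathbf E$ for the average over the assignment. Finally, let

$$\nu=(n+1)^D,\qquad D=\sum_{j\ \text{quantum}}(d_j-1).$$

## 3.2 Derivation of the New Bound

We first show that the union bound may be applied to any positive approximation of $S$.

**Lemma 3.** Fix the code and the assignment. For every $X\ge0$ with $\|X\|_2<\infty$, some decoder has error probability at most

$$\frac32\,\|S-X\|_2^2+3\sum_{c\in\mathcal C\setminus\{\underline0\}}\operatorname{Tr}[XX^c]. \tag{6}$$

*Proof.* The first step is Holevo's argument [12], carried out for each value of $\underline y$. Let $\Sigma=\sum_{c\in\mathcal C}X^c$ and $\Lambda_c=\Sigma^{-1/2}X^c\Sigma^{-1/2}$, with the inverse taken on the support. Let $e$ be a unit eigenvector of $X^c$ with eigenvalue $a>0$, and put $b=\langle e,(\Sigma-X^c)e\rangle$. Since $X^c\ge a\,ee^*$, Jensen's inequality gives

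$$\langle e,\Lambda_ce\rangle\ge a\langle e,\Sigma^{-1/2}e\rangle^2\ge\frac a{a+b}.$$

Therefore $a^2\langle e,(I-\Lambda_c)e\rangle\le ab$. Summing over an eigenbasis and using the linearity of the code,

$$\big\|(I-\Lambda_c)^{1/2}X^c\big\|_2^2\le\sum_{c'\ne c}\operatorname{Tr}[X^cX^{c'}]=\sum_{c'\ne\underline0}\operatorname{Tr}[XX^{c'}].$$

The error probability given $c$ equals $\|(I-\Lambda_c)^{1/2}S^c\|_2^2$. By the triangle inequality, its square root is at most $\|S-X\|_2+\|(I-\Lambda_c)^{1/2}X^c\|_2$. Now apply $(s+t)^2\le\frac32s^2+3t^2$. ∎

The next lemma constructs one operator $X$ which serves several tiltings simultaneously.

**Lemma 4.** Let finitely many tiltings, indexed by $l$, and thresholds $t_l>0$ be given. For each assignment there is $X\ge0$, not depending on the code, such that

$$\mathbf E\|S-X\|_2^2\le2\nu\sum_lt_l^{-\rho_l}G_l^{\,n}, \tag{7}$$

and, for every $l$ and every binary word $c$ of weight $h$,

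$$\mathbf E\operatorname{Tr}[XX^c]\le\nu\,t_l^{1-\rho_l}\,\mathbf E_\phi\big[Z_{1,l}^{\,h}Z_{0,l}^{\,n-h}\big]. \tag{8}$$

Inequality (8) also holds for a tilting with $\rho=1$, whether or not it is on the list.

*Proof.* Fix the assignment. Group the product eigenvectors of $\sigma_{\underline0}$ by their type $\tau$, which records how often each eigenvector of each quantum channel occurs. Let $P_\tau$ be the corresponding projector, and put $S_\tau=SP_\tau\ge0$.

Similarly, let $\Pi_\beta$ be the sum of the tensor products of reference projectors in which $\Pi_{b,j}$ occurs $\beta_{b,j}$ times. Each of $\tau$ and $\beta$ takes at most $\nu$ values. For each tilting,

$$\bigotimes_i\Gamma_{j_i}=\sum_\tau\Gamma(\tau)P_\tau,\qquad \bigotimes_iF_{j_i}=\sum_\beta F(\beta)\Pi_\beta,$$

where $\Gamma(\tau)$ and $F(\beta)$ are positive scalars which may depend on $\underline y$. By construction, $\Pi_\beta^c=\Pi_\beta$ and $F(\beta)^c=F(\beta)$.

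For a given $\underline y$, call the pair $(\tau,\beta)$ *good* if $\Gamma_l(\tau)F_l(\beta)\le t_l$ for all $l$. Define

$$\Theta_\tau=\sum_{\beta:\,(\tau,\beta)\text{ good}}\Pi_\beta,\qquad X=\sum_\tau\Theta_\tau S_\tau\Theta_\tau .$$

*Proof of (7).* The two terms on the right side of

$$S_\tau-\Theta_\tau S_\tau\Theta_\tau=(I-\Theta_\tau)S_\tau+\Theta_\tau S_\tau(I-\Theta_\tau)$$

are orthogonal in the trace inner product. Each has squared norm at most $\operatorname{Tr}S_\tau^2(I-\Theta_\tau)$. The Cauchy–Schwarz inequality over $\tau$ gives

$$\|S-X\|_2^2\le2\nu\sum_{\tau,\beta}\operatorname{Tr}\big[\mathbf 1\{(\tau,\beta)\text{ not good}\}\,\sigma_{\underline0}P_\tau\Pi_\beta\big].$$

For each $\underline y$, the matrix trace of $\sigma_{\underline0}P_\tau\Pi_\beta$ is non-negative. We may therefore replace the indicator by its upper bound $\sum_l(\Gamma_l(\tau)F_l(\beta)/t_l)^{\rho_l}$. After summation over $\tau$ and $\beta$, a tilting contributes

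$$2\nu\,t^{-\rho}\prod_i\operatorname{Tr}\big[\sigma_{0,j_i}\Gamma_{j_i}^\rho F_{j_i}^\rho\big].$$

Averaging over the independent indices $j_i$ proves (7).

*Proof of (8).* Fix a tilting and drop its index. We have

$$\operatorname{Tr}[XX^c]=\sum_{\tau,\tau'}\big\|S_\tau^{1/2}\,\Theta_\tau\Theta_{\tau'}^c\,(S_{\tau'}^c)^{1/2}\big\|_2^2 .$$

For each $\underline y$, the product $\Theta_\tau\Theta_{\tau'}^c$ is a sum of at most $\nu$ projectors $\Pi_\beta$. Each of them satisfies $\Gamma(\tau)F(\beta)\le t$ and $\Gamma(\tau')^cF(\beta)\le t$, so

$$\left(\frac{t^2}{\Gamma(\tau)\,\Gamma(\tau')^c\,F(\beta)^2}\right)^{\frac{1-\rho}2}\ge1. \tag{9}$$

Apply the Cauchy–Schwarz inequality over $\beta$. This costs a factor $\nu$ and leaves the non-negative matrix traces of $S_\tau\Pi_\beta S_{\tau'}^c\Pi_\beta$. Multiply each by the factor (9), and extend the sum to all $\tau,\tau',\beta$. With $\Xi=\bigotimes_i\Xi_{0,j_i}$, the result is

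$$\operatorname{Tr}[XX^c]\le\nu\,t^{1-\rho}\sum_\beta\operatorname{Tr}\big[F(\beta)^{-(1-\rho)}\,\Xi\,\Pi_\beta\,\Xi^c\,\Pi_\beta\big]. \tag{10}$$

Now

$$\bigotimes_iM_{j_i}=\sum_\beta F(\beta)^{-\frac{1-\rho}2}e^{\mathrm i\langle\beta,\phi\rangle}\Pi_\beta,$$

and the characters $e^{\mathrm i\langle\beta,\phi\rangle}$ are orthonormal. The sum in (10) therefore equals

$$\mathbf E_\phi\prod_i\operatorname{Tr}\big[\Xi_{0,j_i}M_{j_i}\Xi_{c_i,j_i}M_{j_i}^*\big].$$

Averaging over the assignment proves (8). For $\rho=1$ the factor (9) equals 1, so the definition of a good pair is not used. ∎

Partition $\{1,\dots,n\}$ into sets $\mathcal W_l$, choose a tilting for each, and let

$$B_l=\sum_{h\in\mathcal W_l}A_h\,\mathbf E_\phi\big[Z_{1,l}^{\,h}Z_{0,l}^{\,n-h}\big].$$

Lemmas 3 and 4 give

$$P_{\rm e}\le3\nu\sum_l\big(t_l^{-\rho_l}G_l^{\,n}+t_l^{1-\rho_l}B_l\big).$$

This is linear in the spectrum, so it also holds for ensembles. Choose $t_l=G_l^{\,n}/B_l$, or let $t_l\to\infty$ if $B_l=0$. We obtain

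$$P_{\rm e}\le6\nu\sum_lG_l^{\,n(1-\rho_l)}B_l^{\rho_l}. \tag{11}$$

## 3.3 Connection to the Classical DS2 Bound

Suppose that all the channels are classical. We show that the prefactor in (11) can be dropped, and that the resulting terms are no larger than (4).

ML decoding is at least as good as drawing the decision from the posterior distribution. Hence

$$P_{\rm e}\le\mathbf E\sum_{c\ne\underline0}\int w_c,\qquad w_c=\frac{\sigma_{\underline0}\,\sigma_c}{\sum_{c'\in\mathcal C}\sigma_{c'}},$$

where for an ensemble $\mathbf E$ also averages over the code. These functions satisfy

$$w_c\le\sqrt{\sigma_{\underline0}\sigma_c},\qquad \sum_cw_c\le\sigma_{\underline0},\qquad (w_c)^c=w_c .$$

For a given tilting, put $T=\prod_i\Gamma_{j_i}(y_i)F_{j_i}(y_i)$, and write

$$1=\Big[(TT^c)^{-\frac{1-\rho}2}\Big]^\rho\,\big[T^\rho\big]^{\frac{1-\rho}2}\,\big[(T^c)^\rho\big]^{\frac{1-\rho}2}.$$

Apply Hölder's inequality with the weight $w_c$, over the assignment, the output and the codewords whose weights lie in $\mathcal W_l$. By the first property of $w_c$, the first bracket has integral at most $B_l$. By the second, the next bracket has integral at most $G_l^{\,n}$. By the third, the last two brackets have equal integrals. The set $\mathcal W_l$ thus contributes at most $G_l^{\,n(1-\rho_l)}B_l^{\rho_l}$.

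Given the parameters of (4), take $F_j=1$ and $\Gamma_j=g(\cdot;j)^{1/\rho}$. Then $G$ and $Z_0$ are the first and last single-letter sums in (4). Put $v(y)=g(y;j)^{1-1/\rho}p(y|0;j)$. Pairing $y$ with $-y$ and using the arithmetic–geometric mean (AM–GM) inequality gives

$$Z_1=\sum_{j,y}\alpha_j\sqrt{v(y)v(-y)}\le\sum_{j,y}\alpha_j\,v(y)\Big(\frac{p_1}{p_0}\Big)^\lambda .$$

The right side is the middle sum in (4).

## 3.4 Statement of the Main Result

Sections 3.2 and 3.3 prove the following.

**Theorem 1 (DS2 bound for parallel channels with classical or quantum outputs).** Let a binary linear code or ensemble, with distance spectrum $\{A_h\}$, be transmitted through the random mapper over $J$ symmetric channels. Assume that each channel is classical or has a finite-dimensional quantum output. Fix eigenbases and reference projectors as in Section 3.1. For every partition of $\{1,\dots,n\}$ into sets $\mathcal W_l$, and every choice of one tilting for each set,

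$$P_{\rm e}\le\kappa_n\sum_lG_l^{\,n(1-\rho_l)}\Bigg\{\sum_{h\in\mathcal W_l}A_h\,\mathbf E_\phi\Big[Z_{1,l}(\phi)^h\,Z_{0,l}(\phi)^{n-h}\Big]\Bigg\}^{\rho_l}, \tag{12}$$

where $G,Z_0,Z_1$ are given by (5) and $\kappa_n=6(n+1)^D$.

If all the channels are classical, then (12) holds with $\kappa_n=1$. In that case, for all $\rho$, $\lambda$ and $g$, there is a tilting whose term in (12) is at most (4).

*Remark.* An asymmetric quantum channel becomes symmetric when its input is scrambled by a uniform bit known to the receiver, since its states become $\frac12(\sigma_x\oplus\sigma_{1-x})$. The theorem therefore applies to a random coset of the code over such channels.

# 4 Special Cases of the New Bound

For fixed eigenbases and reference projectors, and for $0<\delta\le1$, define

$$E(\delta)=\sup\Big\{-\rho\,r(\delta)-\rho\ln\max_\phi Z_1^\delta Z_0^{1-\delta}-(1-\rho)\ln G\Big\}. \tag{13}$$

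The supremum is over all tiltings, and $0^0=1$. In the criteria below, $0<\delta<1$ and $u=|1-2\delta|$. When $\Gamma_j$ is a negative power of $\sigma_{0,j}$, it is set to 1 on the kernel, where it does not affect (5).

## 4.1 A Bound of Union Type

Let $\rho=1$, with arbitrary reference projectors. Write $\sigma_{0,j}^{1/2}=S_{+,j}+S_{-,j}$, where $U_jS_{\pm,j}U_j=\pm S_{\pm,j}$. Then

$$\sum_j\alpha_j\|S_{\pm,j}\|_2^2=\frac{1\pm\gamma}2 .$$

Since $V_j$ commutes with $U_j$, the cross terms in (5) vanish. Thus $Z_0=e_++e_-$ and $Z_1=e_+-e_-$, where

$$e_\pm=\sum_j\alpha_j\operatorname{Tr}[S_{\pm,j}V_jS_{\pm,j}V_j^*],\qquad |e_\pm|\le\frac{1\pm\gamma}2 .$$

For $a\ge b\ge0$, both $aZ_0+bZ_1$ and $aZ_1+bZ_0$ are consequently at most $a+b\gamma$.

Put $\delta'=\min(\delta,1-\delta)$. The AM–GM inequality with $a=1-\delta'$ and $b=\delta'$ gives $Z_1^\delta Z_0^{1-\delta}\le1-\delta'(1-\gamma)$. Hence

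$$r(\delta)<\tfrac12(1-u)(1-\gamma)\quad\Longrightarrow\quad E(\delta)>0. \tag{14}$$

If $\gamma<\tilde\gamma<1$, the choice $a=1-\delta'$, $b=\delta'/\tilde\gamma$ gives in the same way

$$\max_\phi Z_1^\delta Z_0^{1-\delta}\le\tilde\gamma^{\,\delta'}\qquad\text{for }0\le\delta'\le\frac{\tilde\gamma}{1+\tilde\gamma}. \tag{15}$$

## 4.2 The Shulman–Feder Bound

Let $\lambda=1/(1+\rho)$, $\Gamma_j=\sigma_{0,j}^{-\lambda}$ and $F_j=\frac12(\sigma_{0,j}^\lambda+\sigma_{1,j}^\lambda)$. Use the spectral projectors of $F_j$ as reference projectors. Then $\Xi_{x,j}=\sigma_{x,j}^\lambda$, and for every $\phi$,

$$G=\tfrac12(Z_0+Z_1)=\sum_j\alpha_j\operatorname{Tr}F_j^{1+\rho}=:e^{-E_0(\rho)}.$$

Suppose that $A_h\le a_n2^{k-n}\binom nh$ for all $h\ge1$. Theorem 1, with a single set of weights, gives

$$P_{\rm e}\le\kappa_n\,a_n^\rho\,e^{-n(E_0(\rho)-\rho R)}.$$

This is the quantum form of the bound of [22]. For $a_n=e^{o(n)}$ it has the known random coding exponent [5, 14, 18]. For finite-dimensional outputs, that exponent meets the sphere-packing bound [6] above the critical rate. The exponent of Theorem 1 is therefore optimal for such codes.

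## 4.3 A Criterion in Terms of the Capacity

Take $\Gamma_j=\sigma_{0,j}^{-1}$ and $F_j=\bar\sigma_j$, with the spectral projectors of $\bar\sigma_j$ as reference projectors. As $\rho\downarrow0$,

$$\rho^{-1}\ln G\to-C,\qquad Z_0\to1+t(\phi),\qquad Z_1\to1-t(\phi),$$

uniformly in $\phi$, where

$$t(\phi)=\sum_j\alpha_j\operatorname{Tr}[K_jV_jK_jV_j^*],\qquad K_j=\bar\sigma_j^{-1/4}\Delta_j\bar\sigma_j^{-1/4}.$$

The terms linear in $\Delta_j$ vanish because $\operatorname{Tr}\Delta_j=0$. For a classical channel, the first limit follows from monotone convergence. The other two follow from dominated convergence, since the integrands are at most $4\bar\sigma_j$.

The Cauchy–Schwarz inequality gives $|t(\phi)|\le\chi$. Also, $\delta\ln(1-t)+(1-\delta)\ln(1+t)$ is at most $u|t|$, and its maximum over $t$ is $\ln2-H(\delta)$. Taking $\rho$ small in (13) proves

$$r(\delta)<C-\min\{u\chi,\ \ln2-H(\delta)\}\quad\Longrightarrow\quad E(\delta)>0. \tag{16}$$

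## 4.4 Pure-State Channels

Let $J=1$, with output vectors $(\sqrt{1-p},\pm\sqrt p)$ and $0<p<\frac12$. This describes antipodal coherent states of mean photon number $\bar n$, where $1-2p=e^{-2\bar n}$. Here $C=H(p)$ and $\gamma=(1-2p)^2$.

Use the coordinate projectors, $\Gamma=I$ and $F=\operatorname{diag}(1,f)$. Then

$$G=1-p+pf^\rho,\qquad Z_x=\big|1-p+(-1)^xp\,f^{-\frac{1-\rho}2}e^{\mathrm i\phi}\big|^2,$$

where $\phi$ is the difference of the two phases. This example shows that the phases in Theorem 1 are necessary. For $\rho<1$, a suitable $f$ makes $Z_1(0)=0$, so fixing $\phi=0$ would give zero error probability for every code.

Suppose that $u^2\ge2p/(1-p)$. Take $f=u^2$ and let $\rho\downarrow0$, so that $\rho^{-1}\ln G\to p\ln u^2$. By symmetry assume $\delta<\frac12$. With $a=1-p$ and $b=p/u$, the limit of $Z_1^\delta Z_0^{1-\delta}$ is

$$(a^2+b^2)(1-t)^\delta(1+t)^{1-\delta},\qquad t=\frac{2ab\cos\phi}{a^2+b^2}\le\frac{2b}a\le u .$$

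This expression increases with $t$ for $t\le u$. Its maximum is thus $[(a-b)^\delta(a+b)^{1-\delta}]^2$, which is at most $(a+ub)^2=1$. Therefore

$$u^2\ge\frac{2p}{1-p}\quad\text{and}\quad r(\delta)<p\ln\frac1{u^2}\quad\Longrightarrow\quad E(\delta)>0. \tag{17}$$

For this channel, the truncation of Lemma 4 is the dual counterpart of the one in [7].

# 5 Inner Bounds on Attainable Channel Regions

As in [15, 19], a set of parallel channels is *attainable* for a sequence of codes or ensembles if $P_{\rm e}\to0$.

**Theorem 2 (Inner bound on the attainable region).** In the setting of Theorem 1, assume that $\gamma<1$. Suppose that the following hold for one choice of eigenbases and reference projectors, some $z>\gamma$ and some $\delta_0>0$.

1. $E(\delta)>0$ for every $0<\delta<1$.
2. $\sum_{1\le h\le\delta_0n}A_hz^h\to0$.
3. Either $E(1)>0$, or $\sum_{0\le h\le\delta_0n}A_{n-h}z^h\le e^{o(n)}$.

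Then the set of channels is attainable.

*Proof.* See Appendix C. ∎

*Discussion.* The theorem does not follow by simply summing (12). For turbo-like ensembles, the low-weight terms decay only polynomially, and $\kappa_n$ could outweigh them. The proof removes the prefactor from those terms.

For classical channels and a continuous limiting growth rate, Theorem 1 shows that the first hypothesis of [19, Theorem 3] implies conditions 1 and 3. The remaining hypotheses there imply condition 2, provided that the uniform convergence assumed there has error $o(D_n/n)$, where $D_n$ is the low-weight cutoff of [19].

By (14) and (16), condition 1 holds whenever

$$r(\delta)<\max\Big\{\tfrac12(1-u)(1-\gamma),\ \ C-u\chi,\ \ C-\ln2+H(\delta)\Big\}\qquad\text{for all }0<\delta<1. \tag{18}$$

This test depends on the channels only through $C$, $\gamma$ and $\chi$.

# 6 Performance of Repeat-Accumulate Codes over Parallel Channels

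## 6.1 Uniform Approach to the Holevo Capacity

**Theorem 3 (Repeat-accumulate codes).** Let $q\ge4$ and $R=(\ln2)/q$. A set of parallel channels as in Theorem 1 is attainable for NSRA$(q)$ whenever

$$C>R+\frac{5\chi}{\sqrt q}. \tag{19}$$

Consequently, there is an absolute constant $q_0$ such that, for $q\ge q_0$, every such set with $C\ge(1+70/\sqrt{\ln q})R$ is attainable.

*Proof.* Since $C>0$, we have $\gamma<1$. Lemma 2 gives conditions 2 and 3 of Theorem 2 for any $z\in(\gamma,1)$. It remains to verify (18). Put $s=qu^2$.

If $s\le25$, then (19) and (3) give $C-u\chi>R\ge r(\delta)$.

Let $s>25$, and suppose that $r(\delta)\ge C-u\chi$. By (3), $r(\delta)\le e^{-s/2}/q$. Hence

$$u\chi\ge\frac{\ln2-e^{-s/2}}q\ge\frac{0.69}q .$$

Lemma 1 now gives $1-\gamma\ge\chi^2/2\ge0.238/(qs)$. On the other hand, $q/2-1\ge q/4$, so (3) yields

$$r(\delta)\le\frac{(1-u^2)^{q/2}}q\le\frac{2(1-u)e^{-s/4}}q<\frac{0.119\,(1-u)}{qs}\le\tfrac12(1-u)(1-\gamma).$$

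The strict inequality holds because $2se^{-s/4}<0.1$ for $s\ge25$. This proves the first assertion.

For the second, let $\eta=70/\sqrt{\ln q}$, and take $q$ so large that $\eta\le1$. The receiver may discard each output independently with a fixed probability. This adds a useless channel and scales the capacity, so we may assume that $C=(1+\eta)R$. Then $C\le2(\ln2)/q\le e^{-2}$ and $\ln(1/C)\ge\frac12\ln q$. Lemma 1 gives

$$\frac{5\chi}{\sqrt q}\le\frac{5\sqrt{128\ln2}}{q\sqrt{\ln q}}<\eta R,$$

which is (19). ∎

No rate above $C$ is achievable, so the limiting ratio 1 is optimal. The uniform estimate converges slowly and is only of asymptotic interest. For classical channels $\chi\le2C$ (see Appendix A), and (19) holds as soon as $(1-10/\sqrt q)\,C>R$.

## 6.2 An Explicit Threshold for Pure-State Channels

**Proposition 1.** Let $q\ge6$, $m=\lfloor q/3\rfloor$ and $L_m=\sum_{i=1}^m1/i$. The channel of Section 4.4 with $p=R/L_m$ is attainable for NSRA$(q)$.

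*Proof.* By Lemma 2, only condition 1 of Theorem 2 needs checking. The function $t^{-2/3}\ln(1+t)$ increases on $(0,1]$. Thus (3) gives $r(\delta)\le R\,v^m$, where $v=1-u^2$.

If $u^2\ge2p/(1-p)$, then

$$p\ln\frac1{u^2}=p\sum_{i\ge1}\frac{v^i}i>pL_mv^m=R\,v^m,$$

and (17) applies.

Otherwise, use $\ln2-H(\delta)\le u^2\ln2$ and $H(p)\ge p\,(\ln(1/p)+1-p)$. Since $1/p\ge4.5m/\ln2$ and $m\ge2$,

$$C-\ln2+H(\delta)\ge p\Big(\ln\frac1p+1-p-\frac{2\ln2}{1-p}\Big)\ge p\,(\ln m+1.87-0.58)>pL_m=R .$$

Hence (16) applies. Both criteria use the coordinate projectors. ∎

For this channel, $R_0=-\ln(1-2p+2p^2)\le2p$. Thus $R/R_0\ge L_m/2$. This ratio exceeds 1 for $q\ge12$ and is unbounded as $q$ grows.

These rates are also out of reach of the classical bounds applied after measuring each symbol. A classical channel with Bhattacharyya constant $b$ has mutual information at most $(1-b^2)\ln2$ for a uniform input. This follows from $H(x)\ge4x(1-x)\ln2$ and Jensen's inequality. So every classical channel with $b\ge\gamma$ carries at most $8p\ln2$ nats, whereas $R/p=L_m\to\infty$. Any measurement of a single symbol gives $b\ge1-2p\ge\gamma$.

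# 7 Summary

The DS2 bound for randomly assigned parallel symmetric channels extends to finite-dimensional quantum outputs. The tilting measure is replaced by two operators, one commuting with the channel state and the other with the symmetry, together with an average over phases. The classical bound is contained without loss. The new bound attains the random coding exponent for binomial spectra, and it shows that low-rate repeat-accumulate codes approach the Holevo capacity uniformly over the channels considered.

The results concern optimal measurements and do not provide an efficient decoder. We have not determined the optimal tilting operators for non-commuting states, or whether the dimension-dependent prefactor can be avoided.

# Appendix A: Proof of Lemma 1

Consider the single channel with states $\bigoplus_j\alpha_j\sigma_{x,j}$, which has the same $C$, $\gamma$ and $\chi$. Since $-\bar\sigma\le\Delta\le\bar\sigma$, the operator $W=\bar\sigma^{-1/2}\Delta\bar\sigma^{-1/2}$ has norm at most 1. In the notation of Section 4.1, $\Delta=S_+S_-+S_-S_+$. Therefore

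$$\chi=\operatorname{Tr}\Delta W\le2\|S_+\|_2\|S_-\|_2=\sqrt{1-\gamma^2}.$$

For the second assertion, define a measure $\mu$ on $[0,\infty)$ of total mass $\chi$, as follows. For each quantum channel, diagonalize $\bar\sigma_j$, with eigenvalues $p_a$. For each pair $(a,b)$, place mass $\alpha_j|(\Delta_j)_{ab}|^2/\sqrt{p_ap_b}$ at the point $w=\frac12|\ln(p_a/p_b)|$. For each classical channel, place mass $\alpha_j\int\Delta_j^2/\bar\sigma_j$ at $w=0$. We claim that

$$\int\cosh w\,d\mu\le1,\qquad\int\frac w{\sinh w}\,d\mu\le4C. \tag{A.1}$$

The first integral equals $\operatorname{Tr}\Delta\bar\sigma^{-1}\Delta=\operatorname{Tr}\bar\sigma W^2\le1$.

The second inequality is proved channel by channel. Let $C_j$ be the capacity of channel $j$. For a classical channel, Pinsker's inequality applied to the posterior of the input gives $\int\Delta_j^2/\bar\sigma_j\le2C_j$.

For a quantum channel, let $\omega_t=\bar\sigma_j+t\Delta_j$ and $f(t)=\operatorname{Tr}\omega_t\ln\omega_t$. By symmetry, $f$ is even and $C_j=f(1)-f(0)$. For $|t|<1$ we have $0<\omega_t\le2\bar\sigma_j$, and so

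$$f''(t)=\int_0^\infty\operatorname{Tr}\big[\Delta_j(\omega_t+s)^{-1}\Delta_j(\omega_t+s)^{-1}\big]\,ds\ \ge\ \frac12\sum_{a,b}|(\Delta_j)_{ab}|^2\,\frac{\ln p_a-\ln p_b}{p_a-p_b}.$$

The last quotient equals $w/(\sqrt{p_ap_b}\,\sinh w)$, with the usual limit when $p_a=p_b$. Since $C_j=\int_0^1(1-t)f''(t)\,dt$, (A.1) follows.

Let $L=\frac12\ln(1/C)\ge1$. As $w/\sinh w$ is decreasing,

$$\mu[0,L]\le\frac{4C\sinh L}L\le\frac{2\sqrt C}L\le2\sqrt{C/L}.$$

By the Cauchy–Schwarz inequality and (A.1),

$$\mu(L,\infty)^2\le\int\cosh w\,d\mu\cdot\int_{w>L}\frac{d\mu}{\cosh w}\le\frac{4C}L .$$

Thus $\chi\le4\sqrt{C/L}$, as required. ∎

# Appendix B: Proof of Lemma 2

Put $\ell=qw$, $m=\lceil\ell/2\rceil$ and $\delta=h/n$. The factor multiplying $\binom Nw$ in (2) is at most the hypergeometric probability

$$\pi=\frac{\binom hm\binom{n-h}{\ell-m}}{\binom n\ell}=\frac{\binom\ell m\binom{n-\ell}{h-m}}{\binom nh}.$$

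By (2), $A_n=0$. For $0<h<n$ we have

$$\binom nh\delta^h(1-\delta)^{n-h}\ge\frac1{n+1},\qquad\binom{n-\ell}{h-m}\delta^{h-m}(1-\delta)^{n-h-\ell+m}\le1 .$$

Hence

$$\pi\le(n+1)\,2^\ell\delta^m(1-\delta)^{\ell-m}\le(n+1)^{3/2}\big(4\delta(1-\delta)\big)^{\ell/2}.$$

Summation over $w$ gives

$$A_h\le(n+1)^{3/2}\Big(1+\big(4\delta(1-\delta)\big)^{q/2}\Big)^N,$$

which proves (3). Since $q\ge4$, it also gives $A_{n-h}\le(n+1)^{3/2}e^{4h^2/n}$ for $h\le n/4$.

A union bound over the $m$ marked draws gives $\pi\le\binom\ell m\delta^m\le(4\delta)^{\ell/2}$. For $1\le h\le n/4$, therefore,

$$A_h\le\big(1+(4\delta)^{q/2}\big)^N-1\le e^{4h^2/n}-1 .$$

Choose $0<\delta_0\le\frac14$ with $ze^{4\delta_0}<1$. In the first sum of the lemma, each term tends to zero and is dominated by $(ze^{4\delta_0})^h$, so the sum tends to zero. The second sum is at most $(n+1)^{3/2}/(1-ze^{4\delta_0})$. ∎

# Appendix C: Proof of Theorem 2

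Choose $\tilde\gamma$ with $\gamma<\tilde\gamma<\min(z,1)$, and $0<\theta<1$ with $\tilde\gamma^{1-\theta}\le z$. Decrease $\delta_0$ so that $\delta_0\le\tilde\gamma/(1+\tilde\gamma)<\frac12$. Conditions 2 and 3 remain valid. Let $\mathcal I=[\delta_0,1]$ if $E(1)>0$, and $\mathcal I=[\delta_0,1-\delta_0]$ otherwise.

*Weights with $h/n\in\mathcal I$.* For each $\delta\in\mathcal I$, choose a tilting which makes the expression in (13) positive. For a fixed tilting, $\max_\phi Z_1^\delta Z_0^{1-\delta}$ is upper semicontinuous in $\delta$. Together with (1), this shows that

$$G^{n(1-\rho)}\Big(A_h\max_\phi Z_1^hZ_0^{n-h}\Big)^\rho\le e^{-\varepsilon n} \tag{C.1}$$

for some $\varepsilon>0$, all large $n$, and all $h/n$ in a neighborhood of $\delta$. Finitely many such neighborhoods cover $\mathcal I$. So one $\varepsilon$ serves all weights with $h/n\in\mathcal I$, each with its own tilting.

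Apply Lemma 4 to these weights, with thresholds $t_h=(G_h^{\,n}e^{\varepsilon n})^{1/\rho_h}$. By (7),

$$a_n:=\mathbf E\|S-X\|_2^2\le2\nu n\,e^{-\varepsilon n}.$$

By (8) and (C.1), these weights contribute at most $\nu n\,e^{-\varepsilon n}$ to the average of the sum in (6).

*The remaining weights.* Let $c$ have weight $h$, with $h'=\min(h,n-h)\le\delta_0n$. Inequality (8) with $\rho=1$, together with (15), gives

$$\mathbf E\operatorname{Tr}[XX^c]\le\nu\,\tilde\gamma^{\,h'}.$$

Also $\|S\|_2=1$ and $\mathbf E\operatorname{Tr}[SS^c]=\gamma^h$. Expanding $X=S+(X-S)$ gives, for large $n$,

$$\mathbf E\operatorname{Tr}[XX^c]\le\gamma^h+3\sqrt{a_n}.$$

For non-negative numbers, $\min(a,b+b')\le b+a^{1-\theta}b'^{\,\theta}$. The two estimates therefore imply

$$\mathbf E\operatorname{Tr}[XX^c]\le\gamma^h+b_nz^{h'},\qquad b_n=\nu\,(3\sqrt{a_n})^\theta,$$

where $b_n$ decays exponentially.

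The weights $1\le h\le\delta_0n$ thus contribute at most $(1+b_n)\sum_{1\le h\le\delta_0n}A_hz^h$. This tends to zero by condition 2.

If $\mathcal I=[\delta_0,1-\delta_0]$, the weights above $(1-\delta_0)n$ contribute at most

$$\big(\gamma^{(1-2\delta_0)n}+b_n\big)\sum_{0\le h'\le\delta_0n}A_{n-h'}z^{h'}.$$

This tends to zero by condition 3. All the terms in the average of (6) therefore vanish, and $P_{\rm e}\to0$. ∎
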